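# Asymptotically Optimal Sliced Space-filling Designs with Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how much accuracy is lost when an energy-distance design and all of its slices must represent the same distribution. In every dimension $d\ge2$, and for every compactly supported target that is not singular, we prove that an optimal design can be cut into slices of prescribed sizes, each within a factor $1+\varepsilon$ of the optimum for its own size. The slices need only be large, and small compared with the full design. For the hybrid criterion of Xiong, Qin, Huang and Ning, whose minimizers were known to converge in distribution, we give necessary and sufficient conditions for convergence and a sharp rate valid for all local minimizers. As the number and average size of the slices grow, the slices of a global minimizer also attain the optimal constant, provided their sizes are at most a fixed multiple of the average. Examples show the role of the hypotheses.

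*Keywords:* Energy distance; Mixture experiment; Representative points; Sliced design; Data splitting

## 1 Introduction

In a mixture experiment with process variables, each level combination of the process variables receives its own set of blends. These sets, called slices, may be analysed separately or pooled. Each slice and the union of all slices should therefore fill the experimental region.

Sliced designs were developed on the hypercube by Qian and Wu (2009) and Qian (2012), and from lattices by He (2019). For constrained regions, Xiong, Qin, Huang and Ning (2025) build them from the support points of Mak and Joseph (2018), which minimize the energy distance to a target $F$. They combine separately generated slices, partition an optimal design, or minimize a hybrid criterion. Their Theorems 3 and 4 state that the last two methods make the full design and all slices converge to $F$. These theorems have two limitations: (1) the number $K$ of slices is fixed, with positive limiting proportions, and (2) no rate is given.

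For a single $m$-point design, Colasanto et al. (2026) prove that the optimal energy distance has order $m^{-1-1/d}$ for $d$-dimensional Ahlfors regular targets with connected support. Inserted into the hybrid criterion, this gives a rate when $K$ and the proportions are fixed. It does not control each slice uniformly in $K$, and it does not determine the constant lost by slicing. Data splitting (Joseph and Vakayil, 2022) and kernel thinning (Dwivedi and Mackey, 2024) also extract representative subsets. To our knowledge, neither is known to reach the optimal constant.

This paper strengthens the convergence theorems of Xiong et al. in three ways.

1. **Optimal constants.** With many large slices, the full design can be exactly optimal while every slice is optimal up to $1+\varepsilon$ (Theorem 2). Hybrid minimizers also have asymptotically optimal slices (Theorem 5). These are the main results.
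2. **Rates.** We give bounds whose constants do not depend on the target, the number of slices or their sizes (Theorems 1 and 4).
3. **Convergence.** We determine exactly when hybrid minimizers converge (Theorem 3).

Section 2 fixes the setting and Section 3 states the results. Section 4 tests their hypotheses on examples, and Section 5 lists open questions. The proofs are in the supplementary material at the end.

## 2 Preliminary

### 2.1 Mixture regions and targets

Linear constraints on $p$ mixture proportions define a compact convex set of dimension $d\le p-1$. We identify its affine hull with $\mathbb R^d$. Unless stated otherwise, $\mathcal X\subset\mathbb R^d$ is any compact convex set and $F$ is any probability measure on it.

**Definition 1.** The target $F$ is *admissible* if $d\ge2$ and the absolutely continuous part $f\,dx$ of $F$ is not zero.

The uniform distribution on a mixture region of dimension at least two is admissible. Throughout,
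$$Q=[0,1]^d,\qquad \alpha=\frac{d+1}{2d},\qquad \beta=1-\frac1d=2-2\alpha .$$

### 2.2 Sliced designs

A point set $P$ may have repeated points. It is identified with its counting measure, so unions are sums, and its empirical distribution is $F_P=P/|P|$. A *sliced design* is a point set $P=P_1\cup\dots\cup P_K$ in $\mathcal X$ with prescribed sizes $|P_k|=n_k\ge1$. We write $n=\sum_kn_k$ and $w_k=n_k/n$.

## 3 Sliced representative points with optimal energy distance

### 3.1 Energy distance and its optimal value

**Definition 2.** For signed measures of total mass zero and finite first moment, put
$$\langle\sigma,\tau\rangle=-\iint|x-y|\,d\sigma(x)\,d\tau(y),\qquad \|\sigma\|^2=\langle\sigma,\sigma\rangle .$$
The *energy distance* is $E(F,G)=\|F-G\|^2$. Its optimal and normalized values are
$$e_m=e_m(F)=\inf_{P\subset\mathcal X,\ |P|=m}E(F,F_P),\qquad \mathcal E(P)=|P|^{2\alpha}E(F,F_P)=\frac{\|P-|P|F\|^2}{|P|^\beta}.$$
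An $m$-point set attaining $e_m$ is an *optimal design*.

**Lemma 1** (Székely and Rizzo, 2013). *With $\hat\sigma(\xi)=\int e^{-2\pi ix\cdot\xi}\,d\sigma(x)$,*
$$\|\sigma\|^2=\gamma_d\int|\hat\sigma(\xi)|^2|\xi|^{-d-1}d\xi,\qquad \gamma_d=\frac{\Gamma((d+1)/2)}{2\pi^{(d+3)/2}} .$$
*In particular, $\langle\cdot,\cdot\rangle$ is an inner product.*

**Lemma 2** (Colasanto et al., 2026, Theorem 1.1). *For the uniform distribution on $\mathcal X=Q$, the number $\kappa=\liminf_m m^{1+1/d}e_m$ is positive and finite.*

For admissible $F$ we set $A=\kappa\int f^\beta dx\in(0,\infty)$.

### 3.2 Guarantees for the three constructions

#### 3.2.1 Build a design from independent subsets

The first result is a tool. It identifies the benchmark for one slice, in the form familiar from quantization (Zador, 1982). It also shows that the benchmark is reached without bias by independent pieces of bounded size.

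**Proposition 1.** *Let $F$ be admissible.*

*(i) $\liminf_m m^{1+1/d}e_m\ge A$.*

*(ii) For every $\varepsilon>0$ there is $N$ with the following property. For all large $m$ there are independent random point sets $Y_j\subset\mathcal X$, of nonrandom sizes at most $N$, whose union $Y$ has $m$ points and satisfies*
$$\mathbb EY=mF,\qquad \mathbb E\,\mathcal E(Y)\le A+\varepsilon .$$

Hence $m^{1+1/d}e_m\to A$. The union of $K$ independent copies of $Y$ has good slices, but its own expected energy distance exceeds the optimal order by a factor $K^{1/d}$. The next construction removes this loss.

#### 3.2.2 Cut the slices from the full design

A *run* of an ordered point set is a set of consecutive points.

**Theorem 1.** *Let $d\ge2$. Every point set $P\subset\mathcal X$ can be ordered so that every nonempty run $J$ satisfies*
$$E(F_P,F_J)\le C|J|^{-1-1/d},$$
*where $C$ depends only on $d$ and the diameter of $\mathcal X$.*

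One ordering of an optimal design thus gives the optimal order of magnitude for all choices of $K$ and $n_1,\dots,n_K$. It also does so for the cumulative designs $P_1\cup\dots\cup P_k$ of a sequential experiment. The next theorem reaches the optimal constant.

**Theorem 2.** *Let $F$ be admissible and let $\varepsilon,b>0$. There is $M=M(\mathcal X,F,\varepsilon,b)$ such that the following holds whenever*
$$M\le n_k\le n/M\qquad(k=1,\dots,K).$$
*Every $n$-point set $P\subset\mathcal X$ with $\mathcal E(P)\le b$ has a partition into slices of sizes $n_1,\dots,n_K$ with*
$$E(F,F_{P_k})\le(1+\varepsilon)\,e_{n_k}\qquad\text{for every }k.$$
*In particular, $P$ may be any optimal design, so that also $E(F,F_P)=e_n$.*

The sizes need not be comparable, and $K$ has no upper bound.

**Remark 1.** The partition method of Xiong et al. minimizes $\sum_kw_kE(F,F_{P_k})$ over partitions of an optimal design. Under the hypotheses of Theorem 2, its value lies between $\sum_kw_ke_{n_k}$ and $(1+\varepsilon)\sum_kw_ke_{n_k}$.

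#### 3.2.3 Minimize the hybrid criterion

For $\lambda\in[0,1]$, Xiong et al. define
$$E^\lambda=\lambda E(F,F_P)+(1-\lambda)\sum_kw_kE(F,F_{P_k}).$$
A *hybrid minimizer* minimizes $E^\lambda$ over sliced designs with the given sizes. At $\lambda=1$ the criterion ignores the slices, so conclusions about slices require $\lambda<1$. In the limits below, $n\to\infty$, and $K$ and the sizes may depend on $n$.

**Theorem 3.** *Let $\mathcal X$ be closed and convex, possibly unbounded, and let $F$ be atomless with finite first moment. Consider any sequence of hybrid minimizers.*

*(i) For any $\lambda=\lambda(n)\in[0,1]$, $F_P$ converges weakly to $F$ if and only if $(1-\lambda)K/n\to0$.*

*(ii) For fixed $\lambda<1$, $F_{P_k}$ converges weakly to $F$ for every choice $k=k(n)$ if and only if $\min_kn_k\to\infty$.*

Call a sliced design *stable* if $E^\lambda$ cannot be lowered by moving one point anywhere in $\mathcal X$, or by exchanging two points between slices. Hybrid minimizers are stable.

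**Theorem 4.** *For every $F$ on a compact $\mathcal X$ and every $\lambda\in[0,1)$, each stable design satisfies*
$$E(F,F_P)\le C\Big(\frac nK\Big)^{-1-1/d},\qquad E(F,F_{P_k})\le C\min\Big(n_k,\frac nK\Big)^{-1-1/d}\quad(k=1,\dots,K).$$
*The constant $C$ depends only on $d$ and the diameter of $\mathcal X$.*

For bounded $K$ and admissible $F$, all $K+1$ point sets therefore have the optimal order, however unbalanced the sizes are.

**Theorem 5.** *Let $F$ be admissible and fix $\lambda\in(0,1)$. If $K\to\infty$ and $n/K\to\infty$, then every sequence of hybrid minimizers satisfies*
$$\sqrt{E(F,F_P)}+\max_k\Big(\sqrt{E(F,F_{P_k})}-\sqrt{e_{n_k}}\Big)=o\big((K/n)^\alpha\big).$$
*Consequently, for every fixed $b\ge1$,*
$$\max_{k:\ n_k\le bn/K}\ \frac{E(F,F_{P_k})}{e_{n_k}}\longrightarrow1 .$$

## 4 Examples

**Example 1 (the rate in Theorem 4 is sharp).** Let $U$ be uniform on $\mathcal X=Q$, and let $Z$ be an optimal $m$-point design for $U$. Take $\lambda\in(0,1)$, the target $F=\lambda F_Z+(1-\lambda)U$, and $K$ slices of size $m$. Expanding the squares gives
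$$E^\lambda=\lambda\|F_P-F_Z\|^2+\frac{1-\lambda}K\sum_k\big(E(U,F_{P_k})-e_m(U)\big)+(1-\lambda)^2e_m(U).$$
The first two terms are nonnegative, and they vanish when every slice equals $Z$. So every hybrid minimizer has $F_P=F_Z$, and
$$E(F,F_P)=(1-\lambda)^2e_m(U)\ge c(1-\lambda)^2(n/K)^{-1-1/d}$$
with $c=c(d)>0$. The target here depends on $m$, whereas it is fixed in Theorem 5.

**Example 2 (Theorems 2 and 5 fail for $d=1$).** Let $F$ be uniform on $[0,1]$ and take $K$ slices of size $m$. For any $n$-point set,
$$E(F,F_P)=\frac1{6n^2}+\frac2n\sum_i\Big(x_{(i)}-\frac{2i-1}{2n}\Big)^2 .$$
Each point $x$ is thus compared with a midpoint $a$ of the $n$-grid and, within its slice, with a midpoint $a'$ of the $m$-grid. The least possible value of $\frac2n\sum(a-a')^2$ is $(1-K^{-2})e_m$, attained by interlacing the slices.

In an optimal full design $x=a$, so the mean slice energy is at least $(2-K^{-2})e_m$. In a hybrid minimizer $x=\lambda a+(1-\lambda)a'$, and the mean slice energy is $\big(1+\lambda^2(1-K^{-2})\big)e_m$.

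**Example 3 (a slice of fixed proportion can force a loss).** Let $F$ be uniform on $Q$, with $d=2$, $8$ or $24$. Let $\Lambda$ be the triangular, $E_8$ or Leech lattice of covolume one, and let $\ell_0$ be its minimal length. Suppose that $n_1/n\to c\in(0,1)$ and that no vector of $\Lambda$ has length $c^{-1/d}\ell_0$. This holds for $c=1/2$, and whenever $c^{-2/d}$ is irrational. Then
$$E(F,F_P)/e_n\quad\text{and}\quad E(F,F_{P_1})/e_{n_1}$$
cannot both tend to $1$. The condition $n_k\le n/M$ in Theorem 2 therefore cannot be dropped.

The proof of Example 3 uses the universal optimality of $\Lambda$, which for $d=2$ is taken from a recent preprint. None of Theorems 1–5 depends on it.

## 5 Summary and future research directions

For admissible targets, a design with many large slices can be asymptotically as accurate, at both levels, as designs optimized separately. With fixed $\lambda$ and comparable sizes, the hybrid criterion attains this accuracy for the slices. Example 1 shows that it need not do so for the full design.

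The proof of Theorem 2 gives neither an explicit $M$ nor an efficient algorithm. Theorems 3 and 5 concern global minimizers and Theorem 4 concerns stable designs, so none of them covers arbitrary stationary points of a majorization–minimization scheme. The exact loss for a fixed number of slices is also left open.

## Supplementary material: proofs of technical results

The constant $C$ may change from line to line. It never depends on the sample sizes or on the small parameters $\delta,\theta,\eta$, unless a subscript says so.

We have $\|\delta_x-\delta_y\|^2=2|x-y|$, and dilating a measure by $\ell$ multiplies $\|\cdot\|^2$ by $\ell$. For a random point set of fixed size, put $\operatorname{Var}Y=\mathbb E\|Y-\mathbb EY\|^2$. Variances of independent sets add. If $\mu$ has mass $|Y|$ and $Y'$ is an independent copy of $Y$, then
$$\mathbb E\|Y-\mu\|^2=\operatorname{Var}Y+\|\mathbb EY-\mu\|^2,\qquad \operatorname{Var}Y=\tfrac12\mathbb E\|Y-Y'\|^2 .$$
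For $\varphi\in C_c^\infty$, Lemma 1 and the Cauchy–Schwarz inequality give
$$\Big|\int\varphi\,d\sigma\Big|^2\le\gamma_d^{-1}\|\sigma\|^2\int|\hat\varphi(\xi)|^2|\xi|^{d+1}d\xi. \tag{1}$$
In particular, convergence of probability measures in energy distance implies weak convergence.

Let $W_1$ be the 1-Wasserstein distance. The first lemma is a standard interpolation estimate. Hertrich et al. (2024) give a version with a smaller exponent.

**Lemma S1.** *For probability measures $G,H$ on $\mathcal X$, we have $W_1(G,H)\le C\|G-H\|^{2/(d+1)}$. Hence*
$$\|G-H\|^2\le s\,W_1(G,H)\quad\Longrightarrow\quad\|G-H\|\le Cs^\alpha. \tag{2}$$
*The constants depend only on $d$ and the diameter $\Delta$ of $\mathcal X$.*

**Proof.** After subtracting its minimum, a 1-Lipschitz function on $\mathcal X$ extends to a 1-Lipschitz function $\varphi$ supported within distance $\Delta$ of $\mathcal X$. Then $\|\nabla\varphi\|_{L^2}\le C$. Its mollification $\varphi_t$ at scale $t$ satisfies $|\varphi-\varphi_t|\le t$ and $\int|\hat\varphi_t|^2|\xi|^{d+1}\le Ct^{1-d}$. Kantorovich duality and (1) give
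$$W_1(G,H)\le2t+Ct^{(1-d)/2}\|G-H\|.$$
Take $t=\|G-H\|^{2/(d+1)}$. ∎

**Lemma S2.** *Let $P,P'\subset\mathcal X$ and $s=1/|P|+1/|P'|$. If no exchange of a point of $P$ with a point of $P'$ lowers $\|F_P-F_{P'}\|$, then $\|F_P-F_{P'}\|\le Cs^\alpha$.*

**Proof.** Exchanging $x\in P$ with $y\in P'$ changes $z=F_P-F_{P'}$ into $z-s(\delta_x-\delta_y)$. The hypothesis therefore says $\langle z,\delta_x-\delta_y\rangle\le s|x-y|$. Integrate this against an optimal coupling of $F_P$ and $F_{P'}$, and apply (2). ∎

The next lemma is stratification along a space-filling curve, as in He and Owen (2016).

**Lemma S3.** *Let $\nu$ be a positive measure of integer mass $N$ on a cube of side $\ell$. There is a set $Y$ of $N$ independent random points with $\mathbb EY=\nu$ and $\operatorname{Var}Y\le C\ell N^\beta$. Its law depends measurably on $\nu$.*

**Proof.** Hilbert's curve maps $[0,1]$ onto the cube and is $1/d$-Hölder with constant $C\ell$. Lift $\nu$ to $[0,1]$ by taking least preimages. Cut the lift at its quantiles into $N$ unit masses, splitting atoms if necessary. These lie in intervals of lengths $t_i$ with $\sum t_i\le1$. Draw one point from the image of each unit mass. The total variance is at most $C\ell\sum t_i^{1/d}\le C\ell N^\beta$. ∎

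We call $Y$ a *stratified sample* of $\nu$. The lemma implies that all optimal designs have $\mathcal E\le C$.

### Proof of Proposition 1(i)

We localize by sliding a cutoff, a device of Conlon, Lieb and Yau (1988).

*Step 1: localization.* Fix a small $\delta>0$. Choose a smooth $0\le\chi\le1$, supported in the interior of $Q$ and equal to $1$ on a cube $Q'$ of volume $1-\delta$. For finite signed measures of any mass, put
$$\|\sigma\|_h^2=\int|\hat\sigma|^2h,\qquad h(\xi)=\gamma_d(r+|\xi|)^{-d-1}.$$
We have $h(\xi+\zeta)\le h(\xi)(1+|\zeta|/r)^{d+1}$ and $\int|\hat\chi|^2\le1$. So we can fix $r$ large enough that
$$(h*|\hat\chi|^2)(\xi)\le(1+\delta)\gamma_d|\xi|^{-d-1}. \tag{3}$$
For $D$ of mass zero, Plancherel's theorem in the variable $z$ then gives
$$\int\|\chi(\cdot-z)D\|_h^2\,dz=\int(h*|\hat\chi|^2)|\hat D|^2\le(1+\delta)\|D\|^2. \tag{4}$$

*Step 2: a local bound.* We claim that there is $a_0$ such that, for all $a\ge a_0$ and all finite point sets $Z$,
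$$\|\chi\,(Z-a\,dx)\|_h^2\ge(\kappa-C\delta^\beta)a^\beta. \tag{5}$$
Write $\sigma=\chi\,(Z-a\,dx)$. We may assume that $\|\sigma\|_h^2\le\kappa a^\beta$.

Take a probability density $\phi_0\in C_c^\infty$ with $\hat\phi_0\ge0$. Define $\phi$ by $1-\hat\phi(\xi)=(1-\hat\phi_0(t\xi))^{d+1}$. Then $\phi$ is smooth, has integral one and is supported in a ball of radius $O(t)$. Moreover,
$$|1-\hat\phi(\xi)|\le\min\big(1,C|t\xi|^{d+1}\big).$$
Use the first bound for large $|\xi|$ and the second for bounded $|\xi|$. For a small fixed $t$, this gives $\gamma_d|1-\hat\phi|^2|\xi|^{-d-1}\le(1+\delta)h$, and so
$$\|\sigma-\sigma*\phi\|^2\le(1+\delta)\|\sigma\|_h^2 .$$
For small $t$, the function $\sigma*\phi$ is also supported in $Q$.

By Cauchy–Schwarz, $\|\sigma*\phi\|_\infty\le C_\delta\|\sigma\|_h=o(a)$. Let $Z'=Z\cap Q'$. Test $\sigma$ in the same way against a smooth function with values in $[0,1]$, support in $Q'$ and integral $1-2\delta$. This gives $|Z'|\ge(1-2\delta)a-o(a)$.

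Put $N=\lceil(1+\delta)a\rceil$ and
$$\nu=(N1_Q-a\chi-\sigma*\phi)\,dx+(\chi Z-Z').$$
For large $a$ this is a positive measure on $Q$, and $Z'+\nu-N1_Q=\sigma-\sigma*\phi$. Its mass is therefore the integer $N-|Z'|\le4\delta a$. Adding a stratified sample of $\nu$ to $Z'$ gives an $N$-point design in $Q$. The definition of $\kappa$ yields, for large $a$,
$$(\kappa-\delta)a^\beta\le(1+\delta)\|\sigma\|_h^2+C(\delta a)^\beta .$$
This proves (5).

*Step 3: integration.* Let $P$ be an optimal $m$-point design for $F$, and put $D=P-mF$. Fix $L>0$ and set $\ell=(L/m)^{1/d}$. Let $D_z$ be the image of $D$ under $x\mapsto(x-z)/\ell$. By (4) and scaling,
$$\int\|\chi D_z\|_h^2\,dz\le(1+\delta)\ell^{d-1}\|D\|^2=(1+\delta)L^\beta\mathcal E(P).$$
By Lebesgue's differentiation theorem, for almost every $z$ the image of $mF$ converges on $Q$ to $Lf(z)\,dx$ in total variation. Total variation controls $\|\cdot\|_h$, because $h$ is integrable. Thus (5) and Fatou's lemma give
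$$(1+\delta)\liminf_m\mathcal E(P)\ge(\kappa-C\delta^\beta)\int_{\{Lf\ge a_0\}}f^\beta .$$
Let $L\to\infty$ and then $\delta\to0$. ∎

### Proof of Proposition 1(ii)

*Step 1: one unbiased block.* We shift a design at random and compensate with a small amount of further mass. This adapts the floating-crystal idea of Lewin, Lieb and Seiringer (2019).

Fix $\delta>0$. For arbitrarily large $N'$ there is an $N'$-point set $Z\subset Q$ with $\|Z-N'1_Q\|^2\le(\kappa+\delta)N'^\beta$. Let $T$ be the contraction of ratio $1-\delta$ about the centre of $Q$, and let $\sigma$ be the image of $Z-N'1_Q$ under $T$. Let $v$ be a random vector with a fixed smooth density $\phi$ supported in $\{|v|\le\delta/2\}$. Then $\sigma*\phi$ is supported in $Q$, and $\|\sigma*\phi\|_\infty=o(N')$ by (1).

Put $N=\lceil(1-\delta)^{-d-1}N'\rceil$. For large $N'$, the density
$$\nu_v=N1_Q-(1-\delta)^{-d}N'1_{TQ+v}-\sigma*\phi$$
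is nonnegative and has mass $N-N'\le C\delta N$. Let $Y_0$ consist of $TZ+v$ and a stratified sample of $\nu_v$. Then
$$\mathbb E[Y_0\mid v]-N1_Q=\sigma(\cdot-v)-\sigma*\phi .$$
The right side has mean zero and mean squared norm $\|\sigma\|^2-\|\sigma*\phi\|^2$. Hence
$$\mathbb EY_0=N1_Q,\qquad \operatorname{Var}Y_0\le(\kappa+C\delta^\beta)N^\beta .$$
Fix this $N$ and $Y_0$.

*Step 2: the absolutely continuous part.* Fix a small $\theta>0$. Choose a step function $g\ge0$ with $\|f-g\|_{L^1}\le\theta^2$, built on finitely many disjoint cubes in a fixed bounded set. By Hölder's inequality, $\int g^\beta\le\int f^\beta+C\theta^{2\beta}$.

In each cube where $g>0$, pack a grid of subcubes $B$ with $m\int_Bg=N/(1-\theta)$. The uncovered $g$-mass tends to zero as $m\to\infty$. Keep $B$ if $\int_B|f-g|\le\theta\int_Bg$. The discarded cubes have total $g$-mass at most $\theta$.

For a kept cube, $m\int_Bf\ge N$, and so
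$$\mu_B:=\frac{Nf1_B}{\int_Bf}\le mf1_B .$$
These measures have total mass at least $m(\int f-C\theta)$. Also, $\mu_B/N$ is within total variation distance $\theta$ of the uniform law on $B$. A maximal coupling therefore gives a Markov kernel that carries the uniform law to $\mu_B/N$ and moves a uniform point with probability at most $\theta$.

Place an independent scaled copy of $Y_0$ in each kept cube, and apply the kernel to each of its points. The resulting set $Y_B$ has mean $\mu_B$, so it lies in $\mathcal X$ almost surely. It differs from the scaled copy with probability at most $N\theta$.

Let $\ell_B$ be the side of $B$. Any two $N$-point sets in $B$ satisfy $\|Y-Y'\|^2\le CN^2\ell_B$. The two-copy formula for the variance gives
$$\operatorname{Var}Y_B\le\ell_B(\operatorname{Var}Y_0+CN^3\theta).$$
Since $\ell_BN^\beta\le\int_B(mg)^\beta$, we obtain
$$\sum_B\operatorname{Var}Y_B\le(\kappa+C\delta^\beta+CN^3\theta)\,m^\beta\int g^\beta .$$

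*Step 3: the remainder.* Let $F_s$ be the singular part of $F$. The measure $mF-\sum_B\mu_B$ has integer mass. It is the sum of $mF_s$ and a positive measure of mass at most $C\theta m$.

Choose finitely many disjoint half-open cubes of total volume at most $\theta$ that carry all but $\theta$ of $F_s$. In each, round the mass of $mF_s$ down to an integer and take a stratified sample. By Lemma S3 and Hölder's inequality, these samples have total variance at most $C\theta^{1/d}m^\beta$.

For large $m$, what remains has integer mass at most $C\theta m$. Its stratified sample has variance at most $C(\theta m)^\beta$.

Treat each point sampled in this step as a block of size one. The union of all blocks has mean $mF$. Choosing first $\delta$ and then $\theta$ small makes its variance at most $(A+\varepsilon)m^\beta$. ∎

### Proof of Theorem 1

We use repeated halving, as in Chazelle and Matoušek (1996) and Dwivedi and Mackey (2024). Split $P$ into two sets whose sizes differ by at most one, minimizing the energy distance between them. Repeat until only singletons remain, and list the leaves of the resulting tree from left to right.

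By Lemma S2, a child $H'$ of a node $H$ satisfies $\|F_{H'}-F_H\|\le C|H'|^{-\alpha}$. Also $|H|\ge\frac32|H'|$. Summing along the path to the root gives $\|F_H-F_P\|\le C|H|^{-\alpha}$ for every node $H$.

A run $J$ is the disjoint union of the maximal nodes that it contains, and there are at most two of these at each depth. A node at depth $j$ has size within a factor two of $|P|2^{-j}$. Since $\alpha<1$, the sum over these nodes is dominated by a geometric series:
$$|J|\,\|F_J-F_P\|\le C\sum_H|H|^{1-\alpha}\le C|J|^{1-\alpha}.\qquad∎$$

### Proof of Theorem 2

Constants may depend on $\mathcal X$, $F$ and $b$. If a set $H$ is ordered by Theorem 1, each run $J$ satisfies
$$\mathcal E(J)^{1/2}\le C+|J|^\alpha\|F_H-F\|\le C+\mathcal E(H)^{1/2}. \tag{6}$$
In particular, all runs of the given set $P$ have $\mathcal E\le C_0$ for a fixed $C_0$. For any two point sets, the triangle inequality gives
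$$\mathcal E(H\cup J)^{1/2}\le\mathcal E(H)^{1/2}+(|J|/|H|)^{\beta/2}\,\mathcal E(J)^{1/2}. \tag{7}$$

*Step 1: equal sizes, on average.* We show the following. For every $\eta>0$ there are $q_0,m_0$ such that, for $q\ge q_0$ and $m\ge m_0$, every $qm$-point set $X\subset\mathcal X$ with $\mathcal E(X)\le C_0$ splits into $q$ sets of size $m$ whose mean value of $\mathcal E$ is at most $A+\eta$.

We may assume $\eta\le1$. Take the blocks $Y_j$ of Proposition 1(ii) with tolerance $\eta/2$, and put $\mu_j=\mathbb EY_j$. Take independent copies $Y_{jk}$, $k=1,\dots,q$, and let $S$ be the union of all of them. Both $\mathbb E\|F_S-F\|^2$ and $\|F_X-F\|^2$ are at most $Cm^{-2\alpha}/q$. Lemma S1 and Jensen's inequality give
$$\mathbb EW_1(F_S,F_X)\le Cm^{-1/d}q^{-1/(d+1)} .$$

Since $|S|=|X|$, some bijection from $S$ to $X$ is an optimal coupling. Let $X_{jk}$ be the image of $Y_{jk}$ under it. Each block has at most $N$ points, so Cauchy–Schwarz gives
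$$\frac1q\sum_{j,k}\mathbb E\|X_{jk}-Y_{jk}\|^2\le2Nm\,\mathbb EW_1(F_S,F_X)\le CNq^{-1/(d+1)}m^\beta .$$
We also have $q^{-1}\sum_{j,k}\mathbb E\|Y_{jk}-\mu_j\|^2\le(A+\eta/2)m^\beta$. Recall that $N$ does not depend on $m$. By Minkowski's inequality, once $q$ exceeds a threshold independent of $m$, some outcome satisfies
$$\frac1q\sum_{j,k}\|X_{jk}-\mu_j\|^2\le(A+3\eta/4)m^\beta .$$
Fix that outcome.

The matching may have correlated the errors of different blocks. To remove this correlation, take independent uniform permutations $\pi_j$ of $\{1,\dots,q\}$ and put $X_k=\bigcup_jX_{j,\pi_j(k)}$. These sets partition $X$. Each has $m$ points, has mean $mF_X$, and is a union of independent blocks. Therefore
$$\mathbb E\|X_k-mF\|^2\le\frac1q\sum_{j,l}\|X_{jl}-\mu_j\|^2+m^2\|F_X-F\|^2\le\Big(A+\frac{3\eta}4+\frac{C_0}q\Big)m^\beta .$$
Average over $k$, and choose permutations for which this average is at most its expectation. For large $q$ this proves the claim.

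*Step 2: equal sizes, every slice.* Let $\delta=1/s$ for an integer $s\ge6$. Let $T$ be the threshold $q_0$ of Step 1 for $\eta=\delta^2$, and put $L=sT$. We show that, for all large integers $t$, every set of $L(s+1)t$ points with $\mathcal E\le C_0$ splits into $L$ sets of size $(s+1)t$, each satisfying
$$\mathcal E\le A+C\delta^{\beta/2}. \tag{8}$$

Use Step 1 to split the set into $(s+1)T$ parts of size $st$. By Proposition 1(i), each part has $\mathcal E\ge A-\delta^2$ when $t$ is large. The nonnegative numbers $\mathcal E-A+\delta^2$ sum to at most $2\delta^2(s+1)T\le4\delta T$. So the $T$ worst parts have mean value at most $A+4\delta$, and each of the other $L$ parts has $\mathcal E\le A+4\delta$.

The union $H$ of the $T$ worst parts has $Lt$ points. By convexity, $\|F_H-F\|\le C(st)^{-\alpha}$. By (6), $H$ splits into $L$ runs of $t$ points, each with $\mathcal E\le C$. Add one run to each of the $L$ good parts. Then (7) gives (8).

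*Step 3: arbitrary sizes.* Put $m_j=(s+1)\lceil(1+\delta)^j\rceil$. For each $k$, let $j(k)$ be the largest index with $m_{j(k)}\le(1-\delta)n_k$. Since $m_{j+1}\le(1+\delta)m_j+s+1$ and $n_k\ge M$, for large $M$ we have
$$\delta n_k\le n_k-m_{j(k)}\le3\delta n_k .$$
We first give slice $k$ a *core* of size $m_{j(k)}$.

For each $j$, round the number of required cores of size $m_j$ up to a multiple of $L$. This creates fewer than $L$ spare cores of each size. All sizes used are at most $n/M$, and they grow geometrically. Thus, summing over the spare cores $H'$,
$$\sum|H'|\le C_\delta\,n/M,\qquad \sum|H'|^{\beta/2}\le C_\delta(n/M)^{\beta/2}. \tag{9}$$
For large $M$, the required and spare cores together need at most $(1-\delta)n+C_\delta n/M\le n$ points.

Order $P$ by Theorem 1. Cut off one run for each group of $L$ cores of equal size, and split that run by Step 2. Every core then satisfies (8).

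Let $H$ consist of the spare cores and the unused final run of $P$. It has $\sum_k(n_k-m_{j(k)})\ge\delta n$ points. By (9), for large $M$,
$$\|H-|H|F\|\le C|H|^{\beta/2}+C_\delta(n/M)^{\beta/2}\le(C+1)|H|^{\beta/2}.$$
By (6), $H$ splits into runs of lengths $n_k-m_{j(k)}$, each with $\mathcal E\le C$. Add the $k$th run to the $k$th core. By (7), the resulting slices satisfy
$$\mathcal E(P_k)\le A+C\delta^{\beta/2}.$$
For large $M$, Proposition 1(i) also gives $n_k^{2\alpha}e_{n_k}\ge A-\delta$. Since $A>0$, choosing first $\delta$ small and then $M$ large proves the theorem. ∎

### Proof of Theorem 3

In this and the next two proofs, write
$$u_k=F_{P_k}-F,\qquad u=F_P-F=\sum_kw_ku_k,\qquad r_k=u-w_ku_k .$$

(i) Let $Y,Y'$ be independent with law $F$, and put $I=\mathbb E|Y-Y'|$. An independent sample of size $m$ has expected energy distance $I/m$. Convexity and comparison with independent samples give
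$$\|u\|^2\le E^\lambda\le I\,\frac{\lambda+(1-\lambda)K}n. \tag{10}$$
This proves sufficiency.

For necessity, put the origin in $\mathcal X$ and let $V(x)=\mathbb E|x-Y|$. This function is differentiable because $F$ is atomless. For $0\le t\le1$ the contracted design $tP$ is feasible. Its criterion equals
$$2\int V(tx)\,dF_P(x)-tS-I,$$
where $S$ is a weighted sum of distances between points of $P$. The minimum is at $t=1$, so $S\ge2\int x\cdot\nabla V\,dF_P$. Therefore
$$E^\lambda\le2\int\psi\,dF_P-I,\qquad \psi(x)=V(x)-x\cdot\nabla V(x)=\mathbb E\,\frac{Y\cdot(Y-x)}{|Y-x|}.$$
The function $\psi$ is bounded and continuous. Symmetrizing in $Y$ and $Y'$ gives $\int\psi\,dF=I/2$. So weak convergence of $F_P$ to $F$ forces $E^\lambda\to0$.

Suppose that $(1-\lambda)K/n\ge\delta>0$ along a subsequence. Then $n/K\le1/\delta$, so at least $K/2$ slices have size at most $2/\delta$. Hence
$$E^\lambda\ge\frac\delta2\min_{m\le2/\delta}e_m .$$
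Each $e_m$ is positive, since an atomless law is not a weak limit of $m$-point laws. This contradicts $E^\lambda\to0$.

(ii) As a function of the $k$th slice, $E^\lambda$ is a constant plus a positive multiple of $\|u_k+\tau_kr_k\|^2$, where $\tau_k=\lambda/(1-\lambda+\lambda w_k)$. Comparing $P_k$ with all other $n_k$-point sets gives
$$\|u_k\|\le\sqrt{e_{n_k}}+\frac{2\lambda}{1-\lambda}\|r_k\|. \tag{11}$$
If $\min_kn_k\to\infty$, then $K/n\to0$. By (10),
$$\|r_k\|^2\le\sum_lw_l\|u_l\|^2\le E^\lambda/(1-\lambda)\to0 .$$
Since $e_{n_k}\le I/n_k$, inequality (11) gives $\max_k\|u_k\|\to0$. Conversely, slices of bounded size cannot converge to an atomless law. ∎

### Proof of Theorem 4

Put $\rho=(K/n)^\alpha$. An exchange between slices $k$ and $l$ preserves $u$ and $w_ku_k+w_lu_l$. The two-set decomposition of Xiong et al. (2025, Theorem 1) reads
$$w_k\|u_k\|^2+w_l\|u_l\|^2=\frac{\|w_ku_k+w_lu_l\|^2+w_kw_l\|u_k-u_l\|^2}{w_k+w_l}.$$
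Since $\lambda<1$, stability implies that no exchange lowers $\|u_k-u_l\|$. Lemma S2 gives $\|u_k-u_l\|\le C(n_k^{-\alpha}+n_l^{-\alpha})$. By concavity, $\sum_lw_ln_l^{-\alpha}=n^{-1}\sum_ln_l^{1-\alpha}\le\rho$. Averaging over $l$ with weights $w_l$ therefore gives
$$\|u_k-u\|\le C(n_k^{-\alpha}+\rho). \tag{12}$$

Moving $x\in P_k$ to $y\in\mathcal X$ does not lower $E^\lambda$. Expanding the change yields
$$\langle\lambda u+(1-\lambda)u_k,\ \delta_x-\delta_y\rangle\le\Big(\frac\lambda n+\frac{1-\lambda}{n_k}\Big)|x-y|\le\frac{|x-y|}{n_k}.$$
Integrating against an optimal coupling of $F_{P_k}$ and $F$, we get
$$\|u_k\|^2\le\|u_k\|\,\|u_k-u\|+W_1(F_{P_k},F)/n_k .$$
So either $\|u_k\|\le2\|u_k-u\|$, or (2) applies with $s=2/n_k$. In both cases, using (12), $\|u_k\|\le C(n_k^{-\alpha}+\rho)$. Finally, $\|u\|\le\sum_kw_k\|u_k\|\le C\rho$. ∎

### Proof of Theorem 5

Keep $\rho=(K/n)^\alpha$ and fix $\eta\in(0,1)$. Call a slice *small* if $n_k<\eta n/K$, and *large* otherwise. By Theorem 4,
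$$\sum_{\text{small}}w_k\|u_k\|\le\frac Cn\sum_{\text{small}}n_k^{1-\alpha}\le C\eta^{\beta/2}\rho. \tag{13}$$

The sizes of the large slices tend to infinity uniformly. By Proposition 1, we can replace these slices by independent random designs whose errors $v_k$ satisfy
$$\mathbb Ev_k=0,\qquad \mathbb E\|v_k\|^2\le e_{n_k}+o(n_k^{-2\alpha})=e_{n_k}+o(\rho^2),$$
uniformly in $k$. Their contribution to the error of the full design has mean zero and mean squared norm
$$\sum_{\text{large}}w_k^2\,\mathbb E\|v_k\|^2\le\frac C{n^2}\sum_kn_k^\beta\le\frac{C\rho^2}K=o(\rho^2).$$

Compare the minimizer with this random design, in which the small slices are unchanged. Their individual terms cancel, and (13) gives
$$\lambda\|u\|^2+(1-\lambda)\sum_{\text{large}}w_k\big(\|u_k\|^2-e_{n_k}\big)\le\big(C\eta^\beta+o(1)\big)\rho^2 .$$
Every term on the left is nonnegative, and $w_k^2e_{n_k}\le C\rho^2/K$. Together with (13), this shows that
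$$\|u\|+\max_kw_k\|u_k\|\le\big(C_\lambda\eta^{\beta/2}+o(1)\big)\rho .$$
Since $\eta$ is arbitrary, $\|u\|=o(\rho)$ and $\max_k\|r_k\|=o(\rho)$. The first assertion now follows from (11).

For the second, Proposition 1(i) and the positivity of each $e_m$ give $\inf_m m^{2\alpha}e_m>0$. So $\sqrt{e_{n_k}}$ is at least a fixed positive multiple of $\rho$ whenever $n_k\le bn/K$. ∎

### Proof of Example 3

Put $\Theta(t)=\sum_{z\in\Lambda}e^{-\pi t|z|^2}$. We use universal optimality in the following form. For every $t>0$ and every periodic set of density one, the average over its points $x$ of $\sum_ye^{-\pi t|x-y|^2}$, with $y$ ranging over the set, is at least $\Theta(t)$. This is due to Cohn et al. (2022, Theorem 1.4) for $d=8,24$, and to OpenAI (2026) for $d=2$. The passage from Gaussians to a power kernel follows the approach of Petrache and Serfaty (2020).

Apply (5) to the points in $Q$ of a uniformly shifted copy of $a^{-1/d}\Lambda$. By Parseval's identity and (3), the mean of the left side is
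$$a^2\sum_{\zeta\in\Lambda^*\setminus\{0\}}(h*|\hat\chi|^2)(a^{1/d}\zeta)\le(1+\delta)\,a^\beta\gamma_d\sum_{\zeta\in\Lambda^*\setminus\{0\}}|\zeta|^{-d-1},$$
where $\Lambda^*$ is the dual lattice. Let $\delta\to0$. Poisson summation gives $q(t):=\Theta(t)-t^{-d/2}\ge0$ and
$$\kappa\le\gamma_d\sum_{\zeta\in\Lambda^*\setminus\{0\}}|\zeta|^{-d-1}=\frac1{2\pi}\int_0^\infty q(t)\,t^{-3/2}dt. \tag{14}$$

Now take $n$-point sets $P\subset Q$. Put $R=n^{1/d}$, let $X$ be the dilate of $P$ by $R$, and set $D=X-1_{RQ}$. Define
$$S_n(t)=\frac1n\sum_{x,y\in X}e^{-\pi t|x-y|^2},\qquad q_n(t)=\frac1n\iint e^{-\pi t|x-y|^2}dD(x)\,dD(y)\ge0 .$$
Repeat $X$ with period $R+\sqrt R$ in each coordinate. The density tends to one, and the interaction between different copies tends to zero. Rescaling to density one therefore gives $\liminf S_n(t)\ge\Theta(t)$. Repeated points are covered by continuity.

Expanding $q_n$ gives $q_n(t)\ge S_n(t)-t^{-d/2}-o(1)$, so $\liminf q_n\ge q$. The identity $2\pi|x|=\int_0^\infty(1-e^{-\pi t|x|^2})t^{-3/2}dt$ gives
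$$\mathcal E(P)=\frac1{2\pi}\int_0^\infty q_n(t)\,t^{-3/2}dt .$$

Suppose that $E(F,F_P)/e_n\to1$, so that $\mathcal E(P)\to\kappa$. By dominated convergence, $(q-q_n)_+\to0$ in $L^1(t^{-3/2}dt)$. With (14), this gives $q_n\to q$ in that space. Along a subsequence, $S_n(t)\to\Theta(t)$ for almost every $t$, and then for every $t$ by monotonicity.

The continuity theorem for Laplace transforms (Feller, 1971, Section XIII.1) now gives vague convergence on $[0,\infty)$:
$$\frac1n\sum_{x,y\in P}\delta_{n^{2/d}|x-y|^2}\longrightarrow\sum_{z\in\Lambda}\delta_{|z|^2}. \tag{15}$$

If also $E(F,F_{P_1})/e_{n_1}\to1$, then (15) holds for $P_1$ along a further subsequence. So at least $n_1$ ordered pairs of $P_1$ satisfy $n^{1/d}|x-y|=c^{-1/d}\ell_0+o(1)$. By (15) and the hypothesis on $c$, the full design has only $o(n)$ such pairs. This is a contradiction. ∎
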